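# Admissible Regularisation of Functional Linear Models: Tikhonov Estimators and Their Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which regularised estimators of the slope in a functional linear model are admissible for the exact finite-sample mean squared error, when the covariates are random and the errors are Gaussian with known variance. Several recent comparisons suggest that Tikhonov regularisation is inadmissible. We show that it is admissible, and that it is essentially alone in this. For a known covariate law, subject to a mild irreducibility condition, every other continuous shrinkage filter can be improved by a positive amount, uniformly over all slopes. For infinite-dimensional Gaussian covariates we prove a complete class theorem: every admissible rotation-equivariant estimator, linear or not, is a posterior average of Tikhonov estimators. When the covariance is known only up to a perturbation of rank $k$, a filter is admissible if and only if it is a convex combination of $k+1$ Tikhonov filters. When only bounds on the eigenvalues are known, admissibility forces a matrix concavity property. This rules out early stopping and iterated Tikhonov regularisation and, by Loewner's theorem, only averages of Tikhonov filters can be admissible at all sample sizes.

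**MSC subject classifications:** Primary 62C15, 62C07; secondary 62J07, 62R10.

**Keywords and phrases:** admissibility, ancillarity paradox, complete class, functional data analysis, operator monotone function, ridge regression, Tikhonov regularisation.

## 1. Introduction

### 1.1. Functional Linear Models and Spectral Regularisation

Let $\mathcal H$ be a real separable Hilbert space. We observe i.i.d. pairs $(y_i,X_i)\in\mathbb R\times\mathcal H$ with
$$y_i=\langle X_i,\beta\rangle+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
and wish to estimate the slope $\beta\in\mathcal H$. Write $X:\mathcal H\to\mathbb R^n$ for the operator $\beta\mapsto(\langle X_i,\beta\rangle)_{i\le n}$, and $G=XX^*$ for the Gram matrix. The least squares equation $X^*X\beta=X^*y$ is ill-posed. The usual remedy is to replace the inverse of $X^*X$ by a function of that operator, which gives the *spectral estimator*
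$$\hat\beta_g=g(X^*X)X^*y=X^*g(G)y .$$
Tikhonov regularisation, or ridge regression [13], uses $g_\rho(x)=(x+\rho)^{-1}$. Spectral truncation, early-stopped gradient descent and iterated Tikhonov regularisation correspond to other choices of $g$. Kernel regression is the special case in which $X_i$ is the feature vector of a design point.

These methods are traditionally compared through rates of convergence, as in Hall and Horowitz [12]. Rates do not tell us whether, at a given sample size, some other estimator is better for every slope.

### 1.2. Tikhonov vs Other Regularisation Methods and Our Contributions

Chakraborty and Panaretos [6] raised this question for the Tikhonov estimator. Their hybrid estimator leaves the leading empirical principal components unpenalised and applies a ridge penalty to the rest. They proved that it has smaller mean squared error for all large $n$, for a range of penalties and any sufficiently regular slope with a non-zero leading coefficient. On this basis they described Tikhonov regularisation as effectively inadmissible. Their threshold on $n$ depends on the slope, however, so admissibility in Wald's sense was left undecided.

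Related comparisons point in the same direction. Dhillon et al. [9] showed that, under a fixed design, spectral truncation is never worse than ridge regression by more than a constant factor. Under a random design, Wu et al. [23] proved such a result for gradient descent against ridge regression, and Kim et al. [15] proved one for spectral truncation against all monotone filters. These authors compare optimally tuned prediction risks up to constants, and in that sense ridge regression is inadmissible. Stark et al. [19] determine when ridge regression is the best continuous filter at a given instance, in proportional asymptotics.

We study the exact question, and the ranking is reversed.

1. Tikhonov regularisation is admissible for every covariate law with a finite second moment. Under a mild condition on the support of that law, it is the only admissible continuous shrinkage filter (Theorem 1).
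2. For Gaussian covariates in infinite dimensions, every admissible estimator that commutes with rotations of $\mathcal H$ is a hierarchical Tikhonov estimator (Theorem 2). No linearity or smoothness is assumed, so data-driven tuning is covered.
3. When the covariance is unknown, a competitor cannot use it, and more filters become admissible. Each additional rank of uncertainty allows exactly one more Tikhonov term (Theorem 3). Under eigenvalue bounds of the kind used in [6], only averages of Tikhonov filters can be admissible at all sample sizes (Theorem 4).

The randomness of the design is essential. Conditionally on $X$, every filter with $0\le xg(x)<1$ is Bayes for a Gaussian prior and is admissible; the fixed-design theory is due to Cohen [7] and Mandelbaum [17]. Brown [5] discovered, for the intercept of a multiple regression, that an estimator can be admissible for each design and yet inadmissible on average over designs. Our results show that for regularised slope estimators this is the rule. Likewise, the classical complete class theorem (Brown [4]), applied conditionally, allows a different prior for every design. Theorem 2 reduces this freedom to a single measure on the half-line.

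The scope of the results is as follows. The errors are Gaussian with known variance, and the loss is the squared norm of $\mathcal H$, as in [6]. The improvements we construct are strict but may be very small.

Section 2 fixes notation. Section 3 treats linear spectral estimators, Section 4 gives the complete class theorem, and Section 5 treats unknown covariances. All proofs are in Section 6.

## 2. Preliminaries

The errors are $N(0,\sigma^2)$ and independent of the covariates. As $\sigma$ is known, we take $\sigma=1$. An estimator is a measurable $\mathcal H$-valued function $\delta(X,y)$, and $\mathrm{MSE}(\delta)=\mathbb E\|\delta-\beta\|^2$, where the expectation is over both covariates and errors. The parameter is $\beta\in\mathcal H$, together with the covariate law when that is unknown.

Let $\delta$ have finite MSE. It is *admissible* if no estimator has an MSE that is nowhere larger and somewhere smaller. It is *uniformly inadmissible* if there are $\delta'$ and $\kappa>0$ with $\mathrm{MSE}(\delta')\le\mathrm{MSE}(\delta)-\kappa$ at every parameter value.

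A *filter* is a continuous function $g:[0,\infty)\to\mathbb R$ of at most polynomial growth. We put
$$q(x)=1-xg(x),\qquad S(x)=1/q(x)\quad\text{where }q(x)>0 .$$
The Tikhonov filters are $g_\rho$ with $0<\rho\le\infty$, where $g_\infty=0$. They are exactly the filters for which $S$ is affine, namely $S(x)=1+x/\rho$. Our $\rho$ is $n$ times that of [6].

The covariance operator of $X_1$ is $K$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenbasis $(\phi_j)$. The projections onto $\mathrm{span}(\phi_1,\dots,\phi_N)$ and $\mathrm{span}(X_1,\dots,X_n)$ are $\mathscr P_N$ and $\mathscr P_X$, and $G_N=X\mathscr P_NX^*$. The standard normal density on $\mathbb R^n$ is $\gamma$. The upper left $d\times d$ block of a matrix $A$ is $A_{[d]}$. Square brackets, as in $f[x,x']$, denote divided differences.

A continuous function $f$ on $[0,\infty)$ is *matrix concave of order $d$* if $f(\frac{A+B}2)\ge\frac12\{f(A)+f(B)\}$ for all positive semidefinite real $d\times d$ matrices $A,B$. It is *operator monotone* if $A\le B$ implies $f(A)\le f(B)$ in every dimension. We use the following parts of Loewner's theory [1, Chapter V].

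- **(L1)** A non-negative function that is matrix concave of every order is operator monotone.
- **(L2)** A continuous operator monotone $f$ with $f(0)=0$ and $f\le1$ has the form $f(x)=\int x(x+\rho)^{-1}\omega(d\rho)$, where $\omega$ is a measure on $(0,\infty)$ of mass at most one.
- **(L3)** Let $f$ be rational with no poles in $(0,\infty)$, and suppose all matrices $(f[a_i,a_j])$ with $a_i>0$ are positive semidefinite. Then $f(x)=c+c'x-\sum_ic_i/(x+t_i)$ with $c',c_i,t_i\ge0$.

## 3. Motivation: Linear Spectral Estimators

Suppose that $0<q\le1$. Given the design, $\hat\beta_g$ is the posterior mean under a Gaussian prior whose predictive law is
$$y\mid X\sim N(0,S(G)).$$
This prior changes with $X$. Under a single prior on $\beta$, the predictive law of $y_1,\dots,y_{n-1}$ cannot depend on $X_n$. So if $S(G)_{[n-1]}$ does depend on $X_n$, the forecasts implicit in $\hat\beta_g$ are incoherent, and one can bet against them in the manner of Freedman and Purves [11]. We turn such a bet into a reduction of the MSE.

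Call the covariate law *irreducible* if the non-zero points of its support cannot be split into two non-empty, mutually orthogonal sets. All Gaussian laws are irreducible, as are the feature laws of continuous, everywhere positive kernels.

**Theorem 1.** *Let $\mathcal H$ have finite or infinite dimension, and let the law of $X_1$ be known, with $\mathbb E\|X_1\|^2<\infty$.*

*(a) Every Tikhonov estimator is admissible, for every $n$. If (1.1) has an unknown intercept, the Tikhonov estimator computed from the centred data is admissible.*

*(b) Let $n\ge3$, let the covariate law be irreducible, and let $g$ be a filter with $0<xg(x)<1$ for $x>0$. Then $\hat\beta_g$ either equals a Tikhonov estimator almost surely or is uniformly inadmissible.*

Part (a) is classical in finite dimensions, and its extension is a short limiting argument. The substance of the theorem is part (b). The improved estimator is given explicitly in (6.2).

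**Remark 1.** The proof of (a) shows that an estimator that is nowhere worse than the Tikhonov estimator equals it almost surely. Hence (a) persists when the covariate law and $\sigma$ are unknown. In particular, at every sample size there is a slope at which the hybrid estimator of [6] is strictly worse than the Tikhonov estimator, whatever penalties the two use.

**Remark 2.** For Gaussian covariates, centring turns $n$ observations with an intercept into $n-1$ observations from (1.1). All our inadmissibility results for such covariates therefore apply to centred estimators, with $n-1$ in place of $n$.

## 4. The Hierarchical Tikhonov Estimator

Estimators used in practice are not linear, because their tuning depends on the responses. They usually retain one structural property, which is that they commute with orthogonal transformations of $\mathcal H$. Equivalently,
$$\delta=X^*a(G,y)\tag{4.1}$$
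for a measurable $\mathbb R^n$-valued function $a$. We call such estimators *coordinate-free*. They include all spectral and hybrid estimators, partial least squares, and the cross-validated versions of all of these.

### 4.1. Definition

For $\tau\ge0$, let $\hat\beta^\tau=\tau X^*(I+\tau G)^{-1}y$ be the Tikhonov estimator with $\rho=1/\tau$. Let $p_\tau(y)$ be the $N(0,I+\tau G)$ density.

**Definition 1.** A *hyperprior* is a non-zero measure $\nu$ on $[0,\infty)$ with $\int(1+\tau)^{-n/2}\nu(d\tau)<\infty$. The corresponding *hierarchical Tikhonov estimator* is
$$\delta_\nu=\frac1{m_\nu}\int\hat\beta^\tau\,p_\tau(y)\,\nu(d\tau),\qquad m_\nu=\int p_\tau(y)\,\nu(d\tau).$$

These are the familiar Bayesian ridge estimators, built on scale mixtures of normal priors as in Strawderman [22]. The measure $\nu$ does not depend on the data. Once $G$ is diagonalised, computing $\delta_\nu$ requires only one-dimensional integrals.

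### 4.2. Theoretical Properties

From now on we assume the following.

**(A1)** $\mathcal H$ is infinite dimensional, and $X_1$ is centred Gaussian with injective covariance $K$.

**Theorem 2.** *Suppose that (A1) holds, $K$ is known and $n\ge3$.*

*(a) Every admissible coordinate-free estimator equals $\delta_\nu$ almost surely, for some hyperprior $\nu$.*

*(b) If $\nu$ is finite, then $\delta_\nu$ is admissible.*

Thus the admissible coordinate-free estimators lie between the proper and the generalised hierarchical Tikhonov estimators. Each of the latter is a pointwise limit of the former. We do not determine which infinite hyperpriors give admissible estimators. Infinite dimensionality is needed in (a), since in $\mathbb R^p$ any compactly supported spherical prior gives an admissible coordinate-free estimator.

To apply the theorem, let $\ell_1>\dots>\ell_n>0$ and $\hat\phi_1,\dots,\hat\phi_n$ be the non-zero eigenvalues and the eigenfunctions of $X^*X$. Define the *effective penalties* $\rho_i=\rho_i(G,y)$ of a coordinate-free estimator by
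$$\delta=\sum_{i=1}^n(\ell_i+\rho_i)^{-1}\langle X^*y,\hat\phi_i\rangle\hat\phi_i .$$

**Corollary 1.** *In the setting of Theorem 2, an admissible coordinate-free estimator is either a Tikhonov estimator with a non-random penalty, or it is non-linear in $y$ and satisfies $\infty>\rho_1>\rho_2>\dots>\rho_n>0$ almost surely.*

An admissible estimator must therefore penalise the leading components at least as heavily as the trailing ones. The hybrid estimator, spectral truncation and gradient flow all do the opposite. Apart from the zero estimator, no coordinate-free tuning rule makes any of them admissible.

## 5. The Case of Unknown Covariance

So far a competitor has been allowed to depend on $K$. We now let $K$ range over a class of covariances satisfying (A1), and require the competitor to be at least as good throughout the class. Remark 1 shows that Tikhonov estimators remain admissible. We determine which other filters join them.

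First fix an injective covariance $K_0$, and consider its relative perturbations of rank at most $k$:
$$\mathcal C_k(K_0)=\{K_0^{1/2}(I+T)K_0^{1/2}:\ T=T^*,\ \operatorname{rank}T\le k,\ \|T\|<1\}.$$

**Theorem 3.** *Let $k\ge0$ and $n\ge k+3$, and let $K$ range over $\mathcal C_k(K_0)$. For a filter $g$, the estimator $\hat\beta_g$ is admissible if and only if*
$$g=\sum_{l=0}^k\omega_l\,g_{\rho_l},\qquad \omega_l\ge0,\quad\sum_{l=0}^k\omega_l=1,\quad 0<\rho_l\le\infty.\tag{5.1}$$
*Otherwise it is uniformly inadmissible.*

Next let the eigenfunctions be completely unknown. For $\alpha>1$ and $0<c\le C$, let $\mathcal C(\alpha,c,C)$ consist of all injective covariances with $cj^{-\alpha}\le\lambda_j\le Cj^{-\alpha}$ for every $j$.

**Theorem 4.** *Let $K$ range over $\mathcal C(\alpha,c,C)$, and let $g$ be a filter.*

*(a) Let $n\ge2$. Then $\hat\beta_g$ is uniformly inadmissible unless $0<q\le1$ on $[0,\infty)$ and $S$ is matrix concave of order $\lfloor n/2\rfloor$. The improvement can be taken to be coordinate-free.*

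*(b) Suppose that, for infinitely many $n$, some rescaling $x\mapsto t_ng(t_nx)$ with $t_n>0$ gives an admissible estimator. Then*
$$g(x)=\int\frac{\omega(d\rho)}{x+\rho}\tag{5.2}$$
*for a measure $\omega$ on $(0,\infty)$ of mass at most one.*

*(c) Conversely, the filter (5.1) gives an admissible estimator for every $n$, provided that $C\ge(k+1)^\alpha c$.*

Consider the filters that are admissible at all sample sizes over some class $\mathcal C(\alpha,c,C)$. By (b) and (c), they all have the form (5.2), and every function of that form is a pointwise limit of such filters. Whether a given infinite mixture is itself admissible remains open.

**Remark 3.** Since $S(0)=1$ and $S'(0)=g(0)$, concavity of $S$ gives
$$1-xg(x)\ge\frac1{1+g(0)x}.$$
So the residual of an admissible filter cannot decay faster than that of a Tikhonov filter. Faster decay is how other methods avoid the saturation of Tikhonov regularisation. Gradient flow has $q(x)=e^{-tx}$, gradient descent has $q(x)=(1-tx)^r$, and iterated Tikhonov regularisation has $q(x)=(1+x/\rho)^{-r}$. For $r\ge2$ and $n\ge2$, all three are uniformly inadmissible.

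## 6. Proofs of Formal Statements

Let $\pi$ be a finite prior with $\int\|\beta\|^2d\pi<\infty$. Suppose the marginal law of the data has density $m$ with respect to a measure $\mu$, and let $\delta^\pi$ be the posterior mean. The Bayes risk of any $\delta$ exceeds that of $\delta^\pi$ by $\int\|\delta-\delta^\pi\|^2m\,d\mu$. Hence, if $\mathrm{MSE}(\delta')\le\mathrm{MSE}(\delta)$ holds $\pi$-almost everywhere, then
$$\int\|\delta'-\delta\|^2m\,d\mu\le4\int\|\delta-\delta^\pi\|^2m\,d\mu.\tag{6.1}$$
This is the basis of Blyth's method [2]. Unless stated otherwise, $\mu$ is the product of the law of $X$ and Lebesgue measure in $y$.

We first prove the lemma behind all our uniform improvements.

**Lemma 1.** *Let $\hat\beta_g$ have finite MSE, and let $q>0$ on a compact set $J$. Fix $w\in\mathbb R^n\setminus\{0\}$ with $w_n=0$, and put $s=w^\top S(G)w$. Let $U$ be an event determined by $X_1,\dots,X_{n-1}$. Let $A_0,A_1\subset U$ be events determined by $X$ on which the spectrum of $G$ lies in $J$. Suppose there are constants $0<s_0<s_1$ and $p>0$ such that:*

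*(i) $s\le s_0$ on $A_0$, and $s\ge s_1$ on $A_1$;*

*(ii) for every covariate law in the model, $\mathbb P(A_1)\ge p$, and $\mathbb P(A_0\mid X_1,\dots,X_{n-1})\ge p$ on $U$.*

*Then $\hat\beta_g$ is uniformly inadmissible.*

*Proof.* Let $F(s)=\mathbb P(\sqrt s\,|Z|>L)$, with $Z$ standard normal. As $L\to\infty$ we have $F(s_0)/F(s_1)\to0$. Fix $L$ so that $\Delta=p^2F(s_1)-F(s_0)>0$. The function
$$h_s(z)=\frac1s\,e^{z^2/2s}\int_{-\infty}^z\{\mathbf 1(|x|>L)-F(s)\}\,e^{-x^2/2s}dx$$
solves Stein's equation $sh_s'(z)-zh_s(z)=\mathbf 1(|z|>L)-F(s)$. The integral over the whole line vanishes, so $|h_s|\le(\pi/2s)^{1/2}$ and $|zh_s(z)|\le1$.

Put $z=w^\top y$ and $\psi=p\mathbf 1_{A_1}-\mathbf 1_{A_0}$, and define
$$\delta'=\hat\beta_g+\eta X^*B,\qquad B=\psi\,h_s(z)\,S(G)w,\tag{6.2}$$
with $B=0$ off $A_0\cup A_1$. The field $B$ is bounded and is Lipschitz in $y$. Since $X\hat\beta_g-X\beta=\epsilon-q(G)y$, Gaussian integration by parts [21] gives
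$$\begin{aligned}\mathrm{MSE}(\delta')-\mathrm{MSE}(\hat\beta_g)&=\eta^2\mathbb E[B^\top GB]+2\eta\,\mathbb E[\operatorname{div}_yB-y^\top q(G)B]\\&=\eta^2\mathbb E[B^\top GB]+2\eta\,\mathbb E[\psi\mathbf 1(|z|>L)]-2\eta\,\mathbb E[\psi F(s)].\end{aligned}$$

The variable $z$ depends only on the first $n-1$ observations. Given those observations, $\psi$ has non-positive mean by (ii). So the middle term is non-positive. Also $\mathbb E[\psi F(s)]\ge\Delta$ by (i) and (ii). The difference is therefore at most $\mathrm{const}\cdot\eta^2-2\eta\Delta$ at every parameter value, and this is negative for small $\eta>0$. ∎

### Proof of Theorem 1

(a) We treat the model with an intercept; without one, omit $y_0$ below. An orthogonal transformation of the sample gives
$$\tilde y=\tilde X\beta+\tilde\epsilon\in\mathbb R^{n-1},\qquad y_0=\alpha_0+\langle X_0,\beta\rangle+\epsilon_0 .$$
Here $X_0=\sqrt n\,\bar X$, $\alpha_0$ is $\sqrt n$ times the intercept, and the errors are still independent standard normal. The centred Tikhonov estimator is $\delta=\tilde X^*g_\rho(\tilde G)\tilde y$.

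Take independent priors $\beta\sim N(0,\mathscr P_N/\rho)$ and $\alpha_0\sim N(0,A)$, and multiply the joint prior by $\sqrt A$. Let $m_{N,A}$ be the marginal density. The posterior mean given $(X,\tilde y)$ alone is $\delta_N=\mathscr P_N\tilde X^*g_\rho(\tilde G_N)\tilde y$.

The linear maps defining $\delta_N$ converge to the one defining $\delta$, and their norms are at most $\rho^{-1/2}$. Also $\mathbb E(|\tilde y|^2\mid X)\le n+\operatorname{tr}G/\rho$. So $\int\|\delta_N-\delta\|^2m_{N,A}\,d\mu\to0$ as $N\to\infty$, by dominated convergence.

Let $\Sigma_N\le I/\rho$ be the posterior covariance given $(X,\tilde y)$. Observing $y_0$ moves the posterior mean by a vector whose conditional mean square is
$$\frac{\|\Sigma_NX_0\|^2}{1+A+\langle\Sigma_NX_0,X_0\rangle}\le\frac{\|X_0\|^2}{\rho^2A}.$$
If $\delta'$ is nowhere worse than $\delta$, then (6.1) gives
$$\limsup_{N\to\infty}\int\|\delta'-\delta\|^2m_{N,A}\,d\mu\le\frac{8\,\mathbb E\|X_0\|^2}{\rho^2\sqrt A}.$$
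As $N\to\infty$ and then $A\to\infty$, $m_{N,A}$ tends to $(2\pi)^{-1/2}$ times the $N(0,I+\tilde G/\rho)$ density at $\tilde y$. This limit is positive, so Fatou's lemma gives $\delta'=\delta$ almost everywhere.

(b) The function $xg(x)^2$ is bounded, so $\hat\beta_g$ has finite MSE. Suppose it is not uniformly inadmissible. Let $\mathcal X$ be the support of the covariate law, and regard $M=S(G)-I$ as a continuous function of $(x_1,\dots,x_n)\in\mathcal X^n$.

We claim that $M_{[n-1]}$ does not depend on $x_n$. Otherwise, for some $w$ with $w_n=0$, the form $w^\top S(G)w$ takes different values at two points of $\mathcal X^n$ that differ only in the last coordinate. Small product neighbourhoods of these points, with the same first $n-1$ factors, satisfy the conditions of Lemma 1. This is a contradiction.

By permutation symmetry, $M_{ij}=\Gamma(x_i,x_j)$ for $i\ne j$, with $\Gamma$ symmetric, and $M_{ii}$ depends only on $x_i$. Note that $M$ vanishes on $\ker G$. Taking $x_2=x_1$ puts $e_1-e_2$ in $\ker G$, so $M_{11}=\Gamma(x_1,x_1)$. Taking $x_1=0$ shows that $\Gamma(0,\cdot)=0$.

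Now $GM=MG$. The $(1,2)$ entry of this identity reads $\sum_{l=1}^nD(x_l)=0$, where
$$D(x)=\langle x_1,x\rangle\Gamma(x,x_2)-\Gamma(x_1,x)\langle x,x_2\rangle .$$
Varying $x_3$ shows that $D$ is constant on $\mathcal X$. As the sum vanishes, $D=0$. The equation $D(x_1)=0$ gives, for $x_1\neq0$,
$$\Gamma(x_1,x_2)=\tau(x_1)\langle x_1,x_2\rangle,\qquad\tau(x_1)=\Gamma(x_1,x_1)/\|x_1\|^2 .$$
By symmetry of $\Gamma$, we have $\tau(x_1)=\tau(x_2)$ whenever $\langle x_1,x_2\rangle\ne0$. Irreducibility makes $\tau$ constant. Thus $S(G)=I+\tau G$ on $\mathcal X^n$, with $\tau\ge0$ because $S\ge1$. Since $X^*$ vanishes on $\ker G$, it follows that $\hat\beta_g=\tau X^*(I+\tau G)^{-1}y$. ∎

### Proof of Theorem 2

We need a form of the necessary condition for admissibility due to Stein [20]. We include its short proof.

**Lemma 2.** *If $\delta$ is admissible, there are finitely supported measures $\pi_r$ on $\mathcal H$, with $\pi_r\{0\}=1$, whose marginal densities $m_r$ satisfy $\varepsilon_r=\int\|\delta-\delta^{\pi_r}\|^2m_r\,d\mu\to0$.*

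*Proof.* Fix $\varepsilon>0$. For $0<\eta\le1$ and a finite set $E\subset\mathcal H$ containing $0$, let $\mathcal D(E,\eta)$ consist of the estimators $\delta'$ with
$$\mathrm{MSE}_\beta(\delta')\le\mathrm{MSE}_\beta(\delta)+\eta-\varepsilon\mathbf 1(\beta=0)\qquad(\beta\in E).$$
All the laws $\mathbb P_\beta$ are equivalent. So these sets are convex, bounded and, by Fatou's lemma, closed in $L^2(\mathbb P_0;\mathcal H)$. They are therefore weakly compact. If none were empty, they would have a common element, and that element would dominate $\delta$. So some $\mathcal D(E,\eta)$ is empty.

The vectors in $\mathbb R^E$ that lie above some risk vector form a convex set. The separating hyperplane theorem gives a probability $\pi$ on $E$ such that, for all $\delta'$,
$$\int\mathrm{MSE}(\delta')\,d\pi\ge\int\mathrm{MSE}(\delta)\,d\pi+\eta-\varepsilon\pi\{0\}.$$
Taking $\delta'=\delta$ shows that $\pi\{0\}>0$. Under $\pi/\pi\{0\}$, the excess Bayes risk of $\delta$ is at most $\varepsilon$. ∎

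*Proof of Theorem 2(a).* Let $\delta=X^*a(G,y)$ be admissible, and take $\pi_r$ from Lemma 2. Mass in these priors could escape to large slopes or to high frequencies. We exclude both possibilities, and then show that the limiting prior is rotation invariant.

*Step 1: compactification.* Write $\|\beta\|_K^2=\sum_j\lambda_j\beta_j^2$, where $\beta_j=\langle\beta,\phi_j\rangle$. Represent $\beta$ by
$$t=(1+\|\beta\|_K^2)^{-1/2},\qquad u=tK^{1/2}\beta .$$
Then $t^2+\|u\|^2=1$. Let $\Theta=\{(t,u)\in[0,1]\times\mathcal H:t^2+\|u\|^2\le1\}$, with the weak topology in $u$. This space is compact and metrisable, and $\theta=K^{1/2}u$ is norm-continuous on it.

Let $Q_{t,u}$ be the measure under which $y$ has density $\gamma(ty)$ and, given $y$, the covariates are independent with
$$X_i\sim N(ty_i\theta,\;K-\theta\otimes\theta).$$
Gaussian conditioning gives $\mathbb P_\beta=t^nQ_{t,u}$. Two bounds hold uniformly in $(t,u,y)$.

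- **(F1)** *The conditional density of $G$ given $y$ is bounded.* In an eigenbasis of $K-\theta\otimes\theta$ we have $G=\sum_jx_jx_j^\top$, with independent Gaussian vectors $x_j$ of covariance at least $\lambda_{j+1}I_n$. The joint density of $x_1,\dots,x_{n+1}$ is thus bounded. By the Wishart Jacobian, the map $(x_j)\mapsto\sum_{j\le n+1}x_jx_j^\top$ carries Lebesgue measure to a multiple of Lebesgue measure on the positive cone. Adding the independent remainder preserves the bound.
- **(F2)** *Every conditional moment of $\|G^{-1}\|$ is bounded.* Project the covariates onto $\mathrm{span}(\phi_1,\dots,\phi_{d+1})\cap\theta^\perp$. This shows that $G$ dominates $\lambda_{d+1}$ times a standard Wishart matrix with $d$ degrees of freedom, and $d$ is arbitrary.

Let $Z_r=\int t^nd\pi_r\ge1$, and let $\Pi_r$ be the probability $t^n\pi_r/Z_r$ on $\Theta$. Pass to a subsequence along which $\Pi_r\to\Pi$ weakly. Let $V(X,y)$ be $\mathcal H$-valued, with $\sup_\Theta\int\|V\|^2dQ_{t,u}<\infty$. By the Cauchy–Schwarz inequality,
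$$\int t^{-n}\,\mathbb E_\beta\langle\delta-\beta,V\rangle\,d\Pi_r=\frac1{Z_r}\int\langle\delta-\delta^{\pi_r},V\rangle\,m_r\,d\mu=O\big(\sqrt{\varepsilon_r/Z_r}\big)\to0.\tag{6.3}$$

*Step 2: an equation for $a$.* Let $M_r$ and $M$ be the Lebesgue densities of $(G,y)$ under $\int Q\,d\Pi_r$ and $\int Q\,d\Pi$. They are uniformly bounded, by (F1). Also $M_r\to M$ when tested against continuous, compactly supported functions. Hence the convergence holds against all integrable functions. In particular, $M$ gives no mass to a set of matrices that is null under the sampling law of $G$.

Call a bounded Borel set $\mathcal B$ of matrices *good* if $\int|Ga(G,y)|^2\gamma(y)dy$ is bounded on it. Since $\mathrm{MSE}_0(\delta)<\infty$, countably many good sets cover almost every $G$.

Take $V=\mathbf 1_{\mathcal B}(G)X^*v(y)$, with $\mathcal B$ good and $v$ a smooth, compactly supported vector field. Integration by parts gives
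$$\mathbb E_\beta\langle\delta-\beta,V\rangle=\mathbb E_\beta\big[\mathbf 1_{\mathcal B}\{(Ga-y)^\top v+\operatorname{div}v\}\big].$$
The function in square brackets is Lebesgue integrable. By (6.3), its integral against $M$ is zero. Let $\mathcal B$ vary, and let $v$ run through a countable dense family. We find that, for almost every $G$,
$$\nabla_yM=(Ga-y)\,M\quad\text{in the weak sense.}\tag{6.4}$$

*Step 3: no mass escapes to large slopes.* Suppose that $\Pi\{t=0\}>0$. The contribution of $\{t=0\}$ to $M$ does not depend on $y$. So $M\ge c_0>0$ on $\mathcal B\times\mathbb R^n$, for some good set $\mathcal B$ with $\mathbb P(G\in\mathcal B)>0$.

We make an improvement of James–Stein type [14]. Let $v(y)=y/(1+|y|^2)$. Since $n\ge3$, we have $\operatorname{div}v>|v|^2$. Put $f=\mathbf 1_{\mathcal B}\,v/M$. By (6.4),
$$(Ga-y)^\top f+\operatorname{div}f=\mathbf 1_{\mathcal B}\operatorname{div}v/M .$$
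The field $f$ is bounded, and $|\nabla f|\le\mathrm{const}\cdot\mathbf 1_{\mathcal B}(1+|Ga-y|)$, which is integrable under every $\mathbb P_\beta$. Integration by parts therefore gives
$$\mathrm{MSE}(\delta-\eta X^*f)-\mathrm{MSE}(\delta)\le\Big(\frac{\eta^2}{c_0}\sup_{\mathcal B}\|G\|-2\eta\Big)\,\mathbb E\Big[\mathbf 1_{\mathcal B}\frac{\operatorname{div}v}M\Big].$$
For small $\eta>0$ this is negative at every $\beta$, contradicting admissibility. Hence $\Pi\{t=0\}=0$.

*Step 4: no mass escapes to high frequencies.* Let $W=y_1e^{-|y|^2/2}(I-\mathscr P_N)X_1$ and $V=(I-\mathscr P_X)W$. Then $\langle\delta,V\rangle=0$ by (4.1). Using $\mathbb E_\beta(X_1\mid y)=ty_1\theta$, we compute
$$t^{-n}\,\mathbb E_\beta\langle\beta,W\rangle=\frac{1-t^2-\|\mathscr P_Nu\|^2}{(1+t^2)^{1+n/2}}.$$
The right side is continuous on $\Theta$.

Next, $\|\mathscr P_X\beta\|=|G^{-1/2}X\beta|$, and $X\beta\mid y\sim N((1-t^2)y,(1-t^2)I)$. Also
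$$\mathbb E_\beta\big(\|(I-\mathscr P_N)X_1\|^2\mid y\big)\le(1+y_1^2)\sum_{j>N}\lambda_j .$$
Hölder's inequality, applied conditionally on $y$, and (F2) give
$$t^{-n}\,|\mathbb E_\beta\langle\mathscr P_X\beta,W\rangle|\le\mathrm{const}\cdot\Big(\sum_{j>N}\lambda_j\Big)^{1/2}.$$
Apply (6.3), and then let $N\to\infty$. We obtain $\int(1-t^2-\|u\|^2)\,d\Pi=0$.

Thus $\Pi$ is carried by $\{t>0,\ t^2+\|u\|^2=1\}$. On this set the weak and norm topologies agree. It is therefore homeomorphic to the Hilbert space $\mathcal H_K$ of sequences with $\|\beta\|_K<\infty$. It follows that $\Pi_r\to\Pi$ weakly on $\mathcal H_K$. We define the limiting prior on $\mathcal H_K$ by $\pi=t^{-n}\Pi$. For $\beta\in\mathcal H_K$, we interpret $\langle X_i,\beta\rangle$ as an almost surely convergent series. The identity $\mathbb P_\beta=t^nQ_{t,u}$ still holds.

*Step 5: rotation invariance.* Fix distinct indices $\mathcal I=(j,l,j_2,\dots,j_n)$. Define $R(X)\in\mathcal H$ by requiring that $\langle R(X),h\rangle$ be the determinant whose rows are the $\mathcal I$-coordinates of $h,X_1,\dots,X_n$. Then $R(X)$ is orthogonal to every $X_i$, and hence to $\delta$.

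Let $\chi$ be a smooth probability density supported in $[1/2,2]$, and put $\hat\chi(x)=\int e^{-\mathrm i\zeta x}\chi(\zeta)d\zeta$. For $b\in\mathcal H$ and $\eta>0$, apply (6.3) to the real and imaginary parts of
$$V=R(X)\,e^{\mathrm i\langle X_1,b\rangle}\,\hat\chi(y_1)\prod_{i=2}^n\langle X_i,\phi_{j_i}\rangle e^{-\eta y_i^2}.$$
By independence and multilinearity, $\mathbb E_\beta\langle\beta,V\rangle$ is again a determinant. Its rows are the $\mathcal I$-coordinates of
$$\beta,\qquad \mathrm i\int K(b-\zeta\beta)\,e^{-(\zeta^2+\|b-\zeta\beta\|_K^2)/2}\chi(\zeta)\,d\zeta,\qquad \mathbb E_\beta\big[X_i\langle X_i,\phi_{j_i}\rangle e^{-\eta y_i^2}\big]\quad(2\le i\le n).$$
The second row has Gaussian decay in $\|\beta\|_K$, and the later rows are bounded. So $t^{-n}$ times the determinant is bounded and continuous on $\mathcal H_K$. By (6.3), the determinant integrates to zero under $\pi$.

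Let $\eta\to0$, so that the later rows tend to $\lambda_{j_i}\phi_{j_i}$. Then let $\chi$ concentrate at $1$. Dominated convergence gives
$$\int\{\beta_j\lambda_l(b_l-\beta_l)-\beta_l\lambda_j(b_j-\beta_j)\}\,e^{-\|b-\beta\|_K^2/2}\,\pi(d\beta)=0.\tag{6.5}$$
The integrand is $L_{jl}\,e^{-\|b-\beta\|_K^2/2}$, where $L_{jl}=\beta_j\partial_l-\beta_l\partial_j$ generates the rotations of the $(j,l)$ plane.

Let $\pi^{(N)}$ be the image on $\mathbb R^N$ of the measure $\exp(-\frac12\sum_{i>N}\lambda_i\beta_i^2)\,\pi$. It is tempered, because $\int t^nd\pi=1$. For $j,l\le N$ and $b\in\mathscr P_N\mathcal H$, equation (6.5) says that the convolution of the distribution $L_{jl}\pi^{(N)}$ with a Gaussian vanishes. Taking Fourier transforms gives $L_{jl}\pi^{(N)}=0$. So $\pi^{(N)}$ is rotation invariant for every $N\ge2$.

*Step 6: the prior is a scale mixture.* We need Schoenberg's theorem [18] for a measure that may be infinite. We adapt the argument by projections of spheres in Diaconis and Freedman [10].

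The measure $\tilde\pi=e^{-\|\beta\|_K^2/2}\pi$ is finite and non-zero. Let $\tau_N=N^{-1}\sum_{j\le N}\beta_j^2$. By Step 5, the conditional law of $(\beta_1,\dots,\beta_N)$ given $\tau_N$, under $\tilde\pi$, is the uniform law on a sphere tilted by $\exp(-\frac12\sum_{j\le N}\lambda_j\beta_j^2)$. For fixed $d$ and $\tau_N>0$, its first $d$ coordinates have density proportional to
$$e^{-\frac12\sum_{j\le d}\lambda_jx_j^2}\,\Big(1-\frac{|x|^2}{N\tau_N}\Big)_+^{(N-d-2)/2}\ \frac{\mathbb E\,e^{-(N\tau_N-|x|^2)Y}}{\mathbb E\,e^{-N\tau_NY}} .$$
Here $Y=\frac12\sum_{d<j\le N}\lambda_jU_j^2$, with $U$ uniform on the unit sphere of $\mathbb R^{N-d}$.

The derivative of $r\mapsto\log\mathbb Ee^{-rY}$ lies in $[-\mathbb EY,0]$ for $r\ge0$. So the last factor lies between $1$ and $\exp\{|x|^2\operatorname{tr}K/(2N-2d)\}$. Consequently, if $\tau_N\to\tau\in[0,\infty]$, the conditional law converges weakly to $\bigotimes_{j\le d}N(0,(\lambda_j+1/\tau)^{-1})$. For $\tau>0$ this follows by dominated convergence. For $\tau=0$, the untilted law concentrates at the origin, while the tilt is eventually at most $1$ and is close to $1$ near the origin.

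Take a subsequence along which the distribution of $\tau_N$ under $\tilde\pi$ converges to a measure $\tilde\nu$ on $[0,\infty]$. Then
$$\tilde\pi=\int\bigotimes_{j\ge1}N\big(0,(\lambda_j+1/\tau)^{-1}\big)\,\tilde\nu(d\tau).$$
The component $\tau=\infty$ has $\|\beta\|_K=\infty$ almost surely, so it carries no mass. Multiplying by $e^{\|\beta\|_K^2/2}$ gives
$$\pi=\int N(0,\tau)^{\otimes\mathbb N}\,\nu(d\tau),\qquad\nu(d\tau)=\prod_j(1+\tau\lambda_j)^{1/2}\,\tilde\nu(d\tau).$$

Under the component $\tau$ we have $y\mid X\sim N(0,I+\tau G)$. Since $\int Q\,d\Pi=\int\mathbb P_\beta\,d\pi$, the function $M$ is the sampling density of $G$ times $m_\nu$. Finiteness of $M$ shows that $\nu$ is a hyperprior. Finally, (6.4) gives
$$a=G^{-1}(y+\nabla_y\log m_\nu)=\frac1{m_\nu}\int\tau(I+\tau G)^{-1}y\;p_\tau(y)\,\nu(d\tau),$$
so that $\delta=\delta_\nu$. ∎

*Proof of Theorem 2(b).* Since $\|\delta_\nu\|\le|G^{-1/2}y|$, the MSE is finite by (F2). Let $\delta'$ be nowhere worse than $\delta_\nu$. For large $T$, let $\delta_T$ and $m_T$ correspond to the restriction of $\nu$ to $[0,T]$.

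Apply (6.1) with the prior $\int_{[0,T]}N(0,\tau\mathscr P_N)\,\nu(d\tau)$. As $N\to\infty$, its posterior mean and marginal density converge to $\delta_T$ and $m_T$. They are bounded by $\sqrt T|y|$ and by a constant times $\exp\{-|y|^2/(2+2T\operatorname{tr}G)\}$, respectively. Fatou's lemma and dominated convergence give
$$\int\|\delta'-\delta_\nu\|^2m_T\,d\mu\le4\int\|\delta_\nu-\delta_T\|^2m_T\,d\mu .$$

Let $\hat\beta^\infty=X^*G^{-1}y$. By Jensen's inequality,
$$\|\delta_\nu-\delta_T\|^2m_T\le4\int\|\hat\beta^\tau-\hat\beta^\infty\|^2p_\tau\,\nu(d\tau).$$
This bound is $\mu$-integrable, because $\int\|\hat\beta^\tau-\hat\beta^\infty\|^2p_\tau\,dy=\operatorname{tr}\{G^{-1}(I+\tau G)^{-1}\}\le\operatorname{tr}G^{-1}$. Letting $T\to\infty$ gives $\delta'=\delta_\nu$ almost everywhere. ∎

*Proof of Corollary 1.* By Theorem 2, $\delta=\delta_\nu$. If $\nu$ is a point mass, this is a Tikhonov estimator. Suppose it is not, and write $\mathbb E^*$ for the posterior expectation over $\tau$. Then
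$$\frac1{\rho_i}=\frac{\mathbb E^*[\tau/(1+\tau\ell_i)]}{\mathbb E^*[1/(1+\tau\ell_i)]}\in(0,\infty).$$
For $\ell>\ell'$, the ratio $(1+\tau\ell')/(1+\tau\ell)$ is strictly decreasing in $\tau$. Chebyshev's covariance inequality then shows that $1/\rho_i$ is strictly decreasing in $\ell_i$.

If $\delta_\nu$ were linear in $y$, then $\log m_\nu$ would be quadratic. Along a unit eigenvector $e$ of $G$ with eigenvalue $\ell$, the function $x\mapsto m_\nu(xe)$ is a mixture of the functions $\exp\{-x^2/(2+2\tau\ell)\}$. Uniqueness of Laplace transforms would force $\nu$ to be a point mass. ∎

### Proofs of Theorems 3 and 4

The positive statements rest on a prior that couples the covariance to the slope.

**Lemma 3.** *Let $g$ be as in (5.1). Suppose that $\mathrm{MSE}(\delta')\le\mathrm{MSE}(\hat\beta_g)$ for all $\beta$ and all $K\in\mathcal C_k(K_0)$ with $K\le K_0$. Then $\delta'=\hat\beta_g$ almost everywhere with respect to $\mu_0=N(0,K_0)^{\otimes n}\otimes dy$.*

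*Proof.* Let $\xi_l\sim N(0,\mathscr P_N/\rho_l)$, $0\le l\le k$, be independent, where $\mathscr P_N$ refers to $K_0$. Put
$$\beta=\sum_l\sqrt{\omega_l}\,\xi_l,\qquad\Omega=\sum_l\xi_l\otimes\xi_l-\beta\otimes\beta .$$
Since $(\sqrt{\omega_l})_l$ is a unit vector in $\mathbb R^{k+1}$, the operator $\Omega$ is non-negative and has rank at most $k$. Hence
$$K_\xi=K_0^{1/2}\big(I+K_0^{1/2}\Omega K_0^{1/2}\big)^{-1}K_0^{1/2}$$
belongs to $\mathcal C_k(K_0)$, and $K_\xi\le K_0$. The density of $N(0,K_\xi)$ with respect to $N(0,K_0)$ is $e^{-\langle\Omega x,x\rangle/2}/Z(\xi)$, where $0<Z(\xi)\le1$.

Weight the law of $\xi$ by $Z(\xi)^n$. This defines a finite prior on $(K_\xi,\beta)$. Relative to $\mu_0$ and the Gaussian law of $\xi$, the joint density of the data and $\xi$ is
$$\gamma(y-X\beta)\exp\Big\{-\tfrac12\sum_l|X\xi_l|^2+\tfrac12|X\beta|^2\Big\}=\gamma(y)\prod_l\exp\Big\{\sqrt{\omega_l}\,y^\top X\xi_l-\tfrac12|X\xi_l|^2\Big\}.$$
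So the $\xi_l$ are independent under the posterior, with means $\sqrt{\omega_l}\,\mathscr P_NX^*g_{\rho_l}(G_N)y$. The posterior mean of $\beta$ and the marginal density are
$$\delta_N=\mathscr P_NX^*g(G_N)y,\qquad m_N=(2\pi)^{-n/2}e^{-y^\top q(G_N)y/2}\prod_l\det(I+G_N/\rho_l)^{-1/2}.$$

As $N\to\infty$, we have $\delta_N\to\hat\beta_g$, and $m_N$ has a positive limit. With $\rho=\min_l\rho_l$, we also have $\|\delta_N\|\le|y|/\sqrt\rho$ and $q(G_N)\ge(1+\operatorname{tr}G/\rho)^{-1}I$. So the right side of (6.1) tends to zero by dominated convergence. Fatou's lemma completes the proof. ∎

The negative statements rest on a compression inequality. Its connection with matrix concavity goes back to Davis [8].

**Lemma 4.** *Let $n\ge2$, and let $K$ range over a class whose eigenvalues lie between two fixed positive summable sequences. If $\hat\beta_g$ is not uniformly inadmissible, then $0<q\le1$ on $[0,\infty)$, and*
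$$S(G)_{[n-1]}\le S(G_{[n-1]})\tag{6.6}$$
*for every positive semidefinite $n\times n$ matrix $G$. Moreover, $S$ is matrix concave of order $\lfloor n/2\rfloor$.*

*Proof.* In law, $G=\sum_j\lambda_jz_jz_j^\top$ with independent standard normal vectors $z_j$. For a non-empty open subset of the positive semidefinite cone, the probability that $G$ belongs to it is positive. It is also lower semicontinuous in $(\lambda_j)\in\ell^1$. The sequences between our two bounds form a compact set, so this probability is bounded below over the class. The same holds for $\mathbb P(\|X_n\|<\eta)$.

Let $[0,x_0)$ be the maximal interval on which $q>0$. Suppose that (6.6) fails at a matrix $G^0$ with spectrum in this interval. Then there are $w$ with $w_n=0$, and constants $s_0,s_1$, such that
$$w^\top S(G^0_{[n-1]}\oplus0)\,w<s_0<s_1<w^\top S(G^0)\,w .$$
Define
$$U=\{\|G_{[n-1]}-G^0_{[n-1]}\|<\eta\},\qquad A_1=\{\|G-G^0\|<\eta\},\qquad A_0=U\cap\{\|X_n\|<\eta\}.$$
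For small $\eta$ these events satisfy the conditions of Lemma 1, which is a contradiction. They depend only on $G$, so the improvement (6.2) is coordinate-free.

Thus (6.6) holds for spectra in $[0,x_0)$. Padding with a leading zero block gives it in every smaller dimension. Iterating gives $S(G)_{[d]}\le S(G_{[d]})$. For $d\le n/2$ and $d\times d$ matrices $A,B$ with spectra in $[0,x_0)$, apply this to
$$G=\frac12\begin{pmatrix}A+B&A-B\\A-B&A+B\end{pmatrix},$$
which is orthogonally similar to $A\oplus B$. The result is $\frac12\{S(A)+S(B)\}\le S(\frac{A+B}2)$.

In particular, $S$ is concave on $[0,x_0)$. If $x_0$ were finite, $S$ would tend to $+\infty$ there, which concavity forbids. So $x_0=\infty$. A positive concave function on $[0,\infty)$ is non-decreasing, and hence $S\ge S(0)=1$. ∎

*Proof of Theorem 3.* All Gaussian laws with covariance in $\mathcal C_k(K_0)$ are equivalent to $N(0,K_0)$. So sufficiency follows from Lemma 3.

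For necessity, suppose that $\hat\beta_g$ is not uniformly inadmissible. Lemma 4 applies, since $\lambda_{j+k}(K_0)\le\lambda_j(K)\le2\lambda_j(K_0)$. Let $D\subset(0,\infty)$ be the dense set on which the concave function $S$ is differentiable.

*Step 1: a second-order expansion.* Take distinct points $a_1,\dots,a_{n-1},d\in D$. Put $A=\operatorname{diag}(a_i)$ and $w=(1,\dots,1,0)^\top$, and define
$$G(b)=\begin{pmatrix}A&b\\b^\top&d\end{pmatrix},\qquad s(b)=w^\top S(G(b))\,w .$$
The eigenvalues of $G(b)$ are within $O(|b|^2)$ of $a_1,\dots,a_{n-1},d$. Replacing $S$ by a polynomial with the same values and derivatives at these points therefore changes $s(b)$ by $o(|b|^2)$. Expanding the powers of $G(b)$ gives
$$s(b)=s(0)-b^\top\Lambda b+o(|b|^2),\qquad\Lambda_{ij}=-S[a_i,d,a_j].$$
Up to sign, $\Lambda$ is the matrix introduced by Kraus [16]. By (6.6) we have $s(b)\le s(0)$, so $\Lambda\ge0$.

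*Step 2: the rank of $\Lambda$ is at most $k$.* Suppose not. Then there is a small sphere $\Sigma$, centred at zero in a $(k+1)$-dimensional subspace, on which $G(b)$ is positive definite and $s(b)<s_0<s_1<s(0)$ for suitable constants $s_0,s_1$.

Let $N=n+k$, and let $\mathscr P_N$ refer to $K_0$. For $K=K_0^{1/2}(I+T)K_0^{1/2}$ in the class, put
$$E=\{x\in\mathscr P_N\mathcal H:\ TK_0^{-1/2}x=0\}.$$
This subspace has codimension at most $k$ in $\mathscr P_N\mathcal H$, so $\dim E\ge n$. For $x\in E$, the Cameron–Martin norm of $x$ under $N(0,K)$ is $\|K_0^{-1/2}x\|$. The Cameron–Martin formula and Anderson's inequality [3] give
$$\mathbb P_K(\|X_1-x\|<\eta)\ \ge\ e^{-\|x\|^2/2\lambda_N(K_0)}\,\mathbb P_{2K_0}(\|X_1\|<\eta)>0.\tag{6.7}$$
This bound does not depend on $K$.

Write $x_i=\mathscr P_NX_i$ for $i<n$. Let $U$ be the event that $\|X_i-x_i\|<\eta$ for all $i<n$, and that the Gram matrix of the $x_i$ is within $\eta$ of $A$. Put
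$$A_1=U\cap\{\|G-G(0)\|<\eta'\},\qquad A_0=U\cap\Big\{\min_{b\in\Sigma}\|G-G(b)\|<\eta'\Big\}.$$
Choose $\eta'$ so small that condition (i) of Lemma 1 holds, and then take $\eta$ much smaller. Since $E$ contains $n$ vectors with Gram matrix $G(0)$, inequality (6.7) bounds $\mathbb P_K(A_1)$ below, uniformly in $K$.

On $U$, let $L=\mathrm{span}(x_1,\dots,x_{n-1})$. The map $x\mapsto(\langle x_i,x\rangle)_{i<n}$ is a bijection from $L$ to $\mathbb R^{n-1}$. The subspace $E\cap L$ has codimension at most $k$ in $L$. It therefore contains a vector whose image $b$ lies in $\Sigma$. For small $\eta$, the squared norm of this vector is less than $d$, because $b^\top A^{-1}b<d$ on $\Sigma$.

Since $E\cap L^\perp\ne\{0\}$, we can add an orthogonal vector to obtain $x\in E$ with the same image $b$ and with $\|x\|^2=d$. If $\|X_n-x\|<\eta$, then $\|G-G(b)\|=O(\eta)$, so $A_0$ occurs. By (6.7), condition (ii) of Lemma 1 holds. This contradiction proves that $\operatorname{rank}\Lambda\le k$.

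*Step 3: the filter is rational.* Let $f(x)=(1-S(x))/x$. As $d\to0$ in $D$, we have $\Lambda_{ij}\to f[a_i,a_j]$. So every matrix $(f[a_i,a_j])$ formed from at most $n-1$ points of $D$ is positive semidefinite and has rank at most $k$.

Let $j\le k$ be the largest rank that occurs. Choose $a_1,\dots,a_j$ so that their matrix $\Lambda_0$ is invertible, and put $v(x)=(f[x,a_i])_{i\le j}$. Since $j+2\le n-1$, adjoining two further points cannot increase the rank. Hence
$$f[x,x']=v(x)^\top\Lambda_0^{-1}v(x')\qquad(x,x'\in D),\tag{6.8}$$
where the right side is zero if $j=0$.

Fix $x'\notin\{a_1,\dots,a_j\}$ and put $e=\Lambda_0^{-1}v(x')$. Then (6.8) becomes
$$f(x)\Big\{\frac1{x-x'}-\sum_i\frac{e_i}{x-a_i}\Big\}=\frac{f(x')}{x-x'}-\sum_i\frac{e_if(a_i)}{x-a_i}.$$
So $f$ is rational, of degree at most $j$. By (6.8) and continuity, its divided difference matrices of all sizes are positive semidefinite.

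We also know that $f\le0$ and that $f(0+)=-g(0)$ is finite. Therefore (L3) gives
$$S(x)=1+c_0x+\sum_{i=1}^k\frac{c_ix}{x+t_i},\qquad c_0,c_i\ge0,\quad t_i>0 .$$
Thus $S$ is operator monotone, and so is $xg(x)=1-1/S(x)$. By (L2), $g$ has the form (5.2).

As $g$ is rational, $\omega$ is atomic, and each atom corresponds to a zero of $S$. If $c_0>0$, there are at most $k+1$ atoms, and their total mass is $1-1/S(\infty)=1$. If $c_0=0$, there are at most $k$ atoms, and we assign the remaining mass to $g_\infty$. In both cases (5.1) holds. ∎

*Proof of Theorem 4.* Part (a) is Lemma 4.

For (b), rescaling the filter replaces $S(x)$ by $S(t_nx)$, which does not affect matrix concavity. By (a), $S$ is positive and matrix concave of every order. By (L1) it is operator monotone, and so is $xg(x)=1-1/S(x)$. Now apply (L2).

For (c), let $\delta'$ be nowhere worse than $\hat\beta_g$, and fix $K\in\mathcal C(\alpha,c,C)$. Let $K_0$ have the same eigenfunctions as $K$, with eigenvalues
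$$\lambda_j(K_0)=\max\big\{\lambda_j(K),\ c\,\max(j-k,1)^{-\alpha}\big\}.$$
Since $C\ge(k+1)^\alpha c$, every $K'\in\mathcal C_k(K_0)$ with $K'\le K_0$ satisfies
$$cj^{-\alpha}\le\lambda_{j+k}(K_0)\le\lambda_j(K')\le\lambda_j(K_0)\le Cj^{-\alpha}.$$
All such $K'$ therefore belong to $\mathcal C(\alpha,c,C)$. Lemma 3 gives $\delta'=\hat\beta_g$ almost everywhere with respect to $\mu_0$.

Finally, $\lambda_j(K_0)/\lambda_j(K)-1=O(1/j)$ is square summable. By Kakutani's theorem [3], $N(0,K)$ and $N(0,K_0)$ are equivalent. Hence $\delta'=\hat\beta_g$ almost surely under $K$, for every slope. Since $K$ was arbitrary, $\hat\beta_g$ is admissible. ∎
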